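# ON THE UNDECIDABILITY OF PERIODICITY FOR OPTIMAL POLICIES ON A THREE-STATE MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A Markov decision process has states $1,\dots,S$ and finitely many actions. Action $a$ taken in state $s$ pays $r(s,a)$ and leads to state $s'$ with probability $q(s'\mid s,a)$. The largest expected total return obtainable in $n$ steps is given by $V_0=0$ and

$$V_{n+1}(s)=\max_a\Big[r(s,a)+\sum_{s'}q(s'\mid s,a)V_n(s')\Big].\tag{1}$$

A policy is a sequence $\pi=(\dots,f_2,f_1)$ of functions from states to actions, $f_n$ being used when $n$ steps remain. Following Brown [5], we call $\pi$ optimal if it earns $V_n(s)$ for all $n$ and $s$. Equivalently, each $f_{n+1}(s)$ attains the maximum in (1). A policy is periodic if for some $N\ge1$ we have $f_{n+N}=f_n$ for all $n$, and eventually periodic if this holds for all large $n$.

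Apart from a linear term, the returns $V_n$ are asymptotically periodic [5], [12]. Brown gave a two-state process whose only optimal policy alternates between two rules, and he asked whether optimal policies can behave worse than this. Bather [3] showed that there need not be an eventually periodic optimal policy. There remains the problem of recognizing the processes that have one.

This paper shows that the problem has no effective solution, and finds the number of states at which the difficulty begins. The principal results are these.

With two states there is always an optimal policy that eventually has period one or two (Theorem 6.1). **With three states and rational data, no algorithm decides whether there is an eventually periodic optimal policy** (Theorem 5.2). This remains true if all transition probabilities are positive, the optimal policy is unique, and the number of actions is bounded by a suitable absolute constant. When the optimal policy is periodic, no computable function of the data bounds its least period (Corollary 5.3). The constant bounding the number of actions is very large, and we do not try to reduce it.

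With three states, the direction of the vector of differences $V_n(s)-V_n(3)$, measured from its limit, is a point on a circle. We therefore need an undecidable problem in one dimension, and most of the paper is spent in producing one. We prove that **no algorithm decides whether a piecewise affine homeomorphism of the circle with rational coefficients has a rational rotation number** (Theorem 4.2). It follows that **point-to-point reachability is undecidable for rational piecewise affine maps of an interval**, even for bijections with a bounded number of pieces (Corollary 4.3).

The reachability question goes back to Koiran, Cosnard and Garzon [8], who proved undecidability in the plane and left the case of the line open. On the line, it is decidable for injective maps with two pieces [6], and undecidable if the pieces may be rational functions of degree two [9]. We know of no earlier solution of the general affine case. For value iteration itself, Balaji et al. [2] proved that finding an optimal action at a horizon given in binary is EXPTIME-complete, the number of states being unbounded. Varonka and Watanabe [14] decided reachability under the Bellman operator in dimension two and in some further cases.

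In our construction the computation is carried out by the renormalization of the circle map. Section 3 simulates a counter program by a Euclidean algorithm for vectors. Section 4 shows that the quotients of this algorithm give the continued fraction of a rotation number. Section 5 turns the circle map into a decision process.

Several ideas come from elsewhere. The grid of Section 4 is a version, with dilations, of the construction of Thurston [13] and Penner [11] by twists along two families of curves. Piecewise constant flows on surfaces were related to interval maps in [1]. Belk, Hyde and Moore [4] found a rational piecewise affine circle map that is periodic under renormalization. The common convex term of Section 5 plays the part of the offset in [2].

**2. Preliminaries.** We write $e_c$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $v(c)$ for a coordinate of $v$. A vector or matrix is positive if all its entries are.

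DEFINITION. A *rational circle map* is an orientation-preserving homeomorphism of $\mathbb R/\mathbb Z$ made of finitely many affine pieces, with rational breakpoints, slopes and intercepts.

If $F$ is a lift to $\mathbb R$ of an orientation-preserving circle homeomorphism, the rotation number $\lim_k F^k(t)/k$ exists and does not depend on $t$. It is rational if and only if the homeomorphism has a periodic point [7, Chapter 11].

A two-counter program acts on two nonnegative integers. An instruction either increases a counter by one, or tests a counter for zero and decreases it by one if it is not zero, or halts. By Minsky's theorem [10, Chapter 14], there is a program for which it is undecidable whether it halts when started with counters $(k,0)$. We fix such a program and say that it *halts on* $k$.

LEMMA 2.1. *There are a finite set $C$ and $C\times C$ matrices $B_c,L_c$ $(c\in C)$, whose entries are Laurent polynomials in $\beta$ with integer coefficients, such that*

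$$B_c=e_c\mathbf 1^T+O(\beta),\qquad L_c=O(\beta^{-6})\qquad(\beta\to0),$$

*and such that the following holds. For each rational $\beta\in(0,1)$ and integer $k\ge0$ there is a sequence $(c_m,v_m)$, $m=0,1,\dots$, which is finite if and only if the program halts on $k$. Its first term is computable from $\beta$ and $k$, and:*

(a) *$v_m$ is a nonzero, nonnegative rational vector, and its coordinates other than $v_m(c_m)$ have sum at most $2\beta\,\mathbf 1^Tv_m$;*

(b) *if $m$ is not the last index, then $v_{m+1}=L_{c_m}v_m$ and $v_m=B_{c_m}v_{m+1}$;*

(c) *if $m$ is the last index, then $L_{c_m}=0$.*

PROOF. Give each counter a timer, initially zero. At each step, a counter with value $k$ and timer $j$ is updated as follows. If $j>0$, the pair $(k,j)$ becomes $(k,j-1)$. If $j=0$, a controller chooses $d\in\{-1,0,1\}$ and the pair becomes $(k+d,k+d)$. The controller has a finite set $\Omega$ of states and sees only which timers are zero.

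Such a controller can execute the program. To increase a counter, it waits for the timer to reach zero and takes $d=1$. To test a counter, it waits for the timer to reach zero and takes $d=0$; the counter is zero exactly when the timer is again zero at the next step. If the counter is not zero, the controller waits once more and takes $d=-1$. On all other occasions it takes $d=0$.

Represent $(k,j)$ by the vector

$$w(k,j)=\big(1+\beta^{k+2}-\beta^j,\ \beta^j\big)^T,$$

with coordinates numbered $0$ and $1$. Direct multiplication gives

$$w(k,j)=\begin{pmatrix}1&1-\beta\\0&\beta\end{pmatrix}w(k,j-1)\quad(j>0),\qquad
w(k,0)=\begin{pmatrix}0&\beta^{2-d}\\1&1-\beta^2\end{pmatrix}w(k+d,k+d).$$

Put $\epsilon=0$ if $j>0$ and $\epsilon=1$ if $j=0$. In either case the matrix is $e_\epsilon\mathbf 1^T+O(\beta)$, and its inverse has Laurent polynomial entries which are $O(\beta^{-3})$. Coordinate $\epsilon$ carries at least the fraction $1-\beta$ of the sum of the coordinates of $w(k,j)$.

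Let $C=\Omega\times\{0,1\}^2$. An element $c=(\omega,\epsilon_1,\epsilon_2)$ determines the next state $\omega'$ of the controller and the matrices $B^{(1)},B^{(2)}$ for the two counters. Put

$$B_c=(e_\omega\mathbf 1^T)\otimes B^{(1)}\otimes B^{(2)},\qquad
L_c=(e_{\omega'}\mathbf 1^T)\otimes (B^{(1)})^{-1}\otimes (B^{(2)})^{-1}.$$

If $\omega$ is the halting state, take $d=0$ in defining $B_c$, and put $L_c=0$ instead. Let $c_m$ be the element of $C$ occurring at step $m$, and let $v_m=e_\omega\otimes w(k_1,j_1)\otimes w(k_2,j_2)$ represent the configuration at that step. Properties (a)–(c) follow.

The next lemma lets us prescribe both a sum of rational weights and the sum of their reciprocals.

LEMMA 2.2. *Let $\alpha>0$. Let each of $a(\Lambda)$, $b(\Lambda)$ be a multiple of $\Lambda$, with coefficient greater than $\alpha$, plus a polynomial in $1/\Lambda$, all coefficients being rational. If $\Lambda=\operatorname{lcm}(1,\dots,t)$ with $t$ sufficiently large, and $\nu=\lfloor\alpha\Lambda\rfloor$, then there are positive rationals $w_1,\dots,w_\nu$ with*

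$$\sum w_k=a(\Lambda),\qquad \sum 1/w_k=b(\Lambda).$$

PROOF. The denominators of $a=a(\Lambda)$ and $b=b(\Lambda)$ divide $\Delta\Lambda^e$ for fixed integers $\Delta,e$. For $t\ge\Delta$, this number has at most $t$ prime factors, and each prime power dividing it is at most $\Delta t^e$. By partial fractions, each of $a,b$ is therefore congruent modulo $1$ to a sum of at most $t$ fractions $m/D$ with $0\le m<D\le\Delta t^e$.

For each fraction belonging to $a$ take $m$ weights equal to $1/D$. For each fraction belonging to $b$ take $m$ weights equal to $D$. This gives $\nu_0$ weights with sum $a_0\equiv a$ and reciprocal sum $b_0\equiv b \pmod 1$. The numbers $\nu_0,a_0,b_0$ are $O(t^{2e+1})$. This is $o(\Lambda)$, because $\Lambda$ grows exponentially in $t$.

It remains to find $\nu-\nu_0$ weights with $\sum(w-1)=U$ and $\sum(1/w-1)=U'$, where

$$U=a-a_0-(\nu-\nu_0),\qquad U'=b-b_0-(\nu-\nu_0).$$

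These are integers lying between two positive constant multiples of $\Lambda$. Fewer weights will also do, since we may add weights equal to $1$.

A block consisting of $2k+1$ weights equal to $2k+1$ and $2k$ weights equal to $1/2$ has

$$\sum(w-1)=k(4k+1),\qquad \sum(1/w-1)=0.$$

For $k=1,2$ the first sum is $5$ and $18$, and every integer from $68$ on is a nonnegative integer combination of these. Thus, for fixed $k$ and $U\ge68$, we obtain the pair of sums $(U,0)$ with at most $U/k+O(1)$ weights. Using reciprocal blocks, we obtain $(0,U')$ with at most $U'/k+O(1)$ weights. If $k$ is fixed large enough, the total is less than $\nu-\nu_0$ for all large $t$.

**3. A Euclidean algorithm for vectors.**

DEFINITION. Let $M$ be a square matrix. A *division sequence* for $M$ is a sequence of vectors $x_0,x_1,\dots$ satisfying

$$x_{n-1}=K_nMx_n+x_{n+1}\qquad(n\ge1),\tag{2}$$

where each $K_n$ is diagonal with positive integers on the diagonal. We require that the sequence either be infinite with all terms positive, or consist of at least two positive terms followed by a last term $0$.

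Three steps of (2) will simulate one step of Lemma 2.1. We shall write down the vectors $x_n$ first and then solve linear equations for $M$. The coordinates are indexed by all sextuples $i=(p,h,g,\kappa,\gamma,\sigma)$ with

$$p\in\{2,6\}^C,\quad h\in\{1,7\}^C,\quad g\in\{3,5\}^C,\quad \kappa\in\{2,22\}^C,\quad \gamma\in C,\quad\sigma=\pm1.$$

Let $N$ be the number of sextuples. Letters without subscripts refer to the components of $i$, and $p_j,h_j,\dots$ to those of $j$. Define $C\times C$ matrices

$$D_i=\sigma g(\gamma)\mathbf 1e_\gamma^T-\sigma e_\gamma g^T,\qquad Z_i=\sigma g(\gamma)\mathbf 1e_\gamma^T+\kappa g^T.$$

The matrix $D_i$ has zero diagonal and entries of absolute value at most $5$. The matrix $Z_i$ is positive.

Let $\mathcal E$ be the space of quadruples consisting of two vectors in $\mathbb R^C$, a $C\times C$ matrix with zero diagonal, and an arbitrary $C\times C$ matrix. Put

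$$X_i=(p,h,D_i,Z_i),\qquad Y_i=(g,\,p,\,0,\,12h\mathbf 1^T).$$

LEMMA 3.1. *The $X_i$ span $\mathcal E$. There is a positive rational matrix $A^0$ with $Y_i=\sum_jA^0_{ij}X_j$ for all $i$.*

PROOF. Take differences of the $X_i$. Changing one coordinate of $p$ or of $h$ shows that the span contains the first two factors of $\mathcal E$. Changing $\kappa(c)$ gives $(0,0,0,e_cg^T)$ for every $g$, and hence the fourth factor. Changing $g(b)$ with $b\ne\gamma$ changes $D_i$ by $\pm2e_\gamma e_b^T$, which gives the third.

Now fix $i$ and choose $j$ at random, with all coordinates of all its components independent. Let $p_j$ have mean $g$, let $h_j$ have mean $p$, and let $\kappa_j$ have mean $3h$. These means lie strictly between the permitted values, so the probabilities required are positive rationals. Let $g_j,\gamma_j,\sigma_j$ be uniform. Since $\sigma_j$ has mean zero, $D_j$ has mean $0$ and $Z_j$ has mean $(3h)(4\mathbf 1)^T$. Thus $X_j$ has mean $Y_i$. Take $A^0_{ij}$ to be the probability of $j$.

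THEOREM 3.2. *There is an $N\times N$ matrix $M(\Lambda)$, equal to $\Lambda A^0$ plus a polynomial in $1/\Lambda$ with rational coefficients, with the following property. Given integers $\Lambda>10$ and $k\ge0$, one can compute positive rational vectors $x_0,x_1$ that begin a division sequence for $M(\Lambda)$ which is finite if and only if the program halts on $k$.*

PROOF. Put $\beta=\Lambda^{-3}$, $\theta=\Lambda^{-20}/12$, and

$$P_i=\mathbf 1h^T+\Lambda^2D_i,\qquad Q_i=\mathbf 1h^T+\Lambda^2Z_i.$$

For a $C\times C$ matrix $P$, let $P*B$ be the matrix whose row $c$ is row $c$ of $PB_c$. Define $P*L$ in the same way. We first find a matrix $A$ such that, for all $i$,

$$\sum_jA_{ij}p_j=g,\tag{3}$$

$$\sum_jA_{ij}P_j=\mathbf 1p^T-(\theta/\Lambda)\,Q_i*L,\tag{4}$$

$$\sum_jA_{ij}Q_j=12\Lambda^2\big(P_i*B-\theta\Lambda\mathbf 1p^T\big).\tag{5}$$

The linear map

$$(p,h,D,Z)\mapsto(p,\ \mathbf 1h^T+\Lambda^2D,\ \mathbf 1h^T+\Lambda^2Z)$$

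takes $\mathcal E$ bijectively onto the triples consisting of a vector and two matrices, since $h$ is recovered as the diagonal of the first matrix. It takes $X_j$ to $(p_j,P_j,Q_j)$. Let $Y_i(\Lambda)$ be the preimage of the triple of right sides of (3)–(5). Its entries are Laurent polynomials in $\Lambda$ with rational coefficients.

Since $Q_i=O(\Lambda^2)$ and $L_c=O(\Lambda^{18})$, the right side of (4) is $\mathbf 1p^T+O(1/\Lambda)$. Since $B_c=e_c\mathbf 1^T+O(\Lambda^{-3})$ and $P_i$ has diagonal $h$, we have $P_i*B=h\mathbf 1^T+O(1/\Lambda)$. So the right side of (5) is $12\Lambda^2h\mathbf 1^T+O(\Lambda)$. It follows that

$$Y_i(\Lambda)=Y_i+O(1/\Lambda).$$

Thus $Y_i(\Lambda)-Y_i$ is a polynomial in $1/\Lambda$ without constant term. Expand its coefficients in the spanning set $\{X_j\}$ and use Lemma 3.1. This gives a solution $A$ of (3)–(5) equal to $A^0$ plus a rational polynomial in $1/\Lambda$ without constant term. Put $M=M(\Lambda)=\Lambda A$.

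Let $(c_m,v_m)$ be the sequence of Lemma 2.1. If $m$ is its last index, put $v_{m+1}=0$; then $v_{m+1}=L_{c_m}v_m$ in every case. Define

$$\begin{aligned}
x_{3m}(i)&=\theta^m\Lambda\,p^Tv_m,\\
x_{3m+1}(i)&=\theta^m\,(P_iv_m)(c_m),\\
x_{3m+2}(i)&=\theta^{m+1}(Q_iv_{m+1})(c_m).
\end{aligned}$$

The vector $x_{3m}$ is positive. So is $x_{3m+2}$, except that it is $0$ when $m$ is last. Since $D_i$ has zero diagonal, Lemma 2.1(a) gives $|(D_iv_m)(c_m)|\le10\beta\,\mathbf 1^Tv_m$. Hence

$$(P_iv_m)(c_m)\ge(1-10/\Lambda)\,\mathbf 1^Tv_m>0,$$

and $x_{3m+1}$ is positive too.

It remains to check (2). By (4),

$$(Mx_{3m+1})(i)=\theta^m\big[\Lambda p^Tv_m-\theta\,(Q_iv_{m+1})(c_m)\big]=x_{3m}(i)-x_{3m+2}(i).$$

This is (2) for $n=3m+1$, with $K_n=I$.

If $m$ is not last, then (5), Lemma 2.1(b) and the equation $12\Lambda^{20}\theta=1$ give

$$\Lambda^{17}(Mx_{3m+2})(i)=\theta^m\big[(P_iv_m)(c_m)-\theta\Lambda p^Tv_{m+1}\big]=x_{3m+1}(i)-x_{3m+3}(i).$$

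This is (2) for $n=3m+2$, with $K_n=\Lambda^{17}I$.

Finally let $m\ge1$. By (3), $(Mx_{3m})(i)=\theta^m\Lambda^2g^Tv_m$. In the difference $x_{3m-1}(i)-x_{3m+1}(i)$, the terms $h^Tv_m$ cancel, and so do the terms $\sigma g(\gamma)v_m(\gamma)$. What is left is

$$x_{3m-1}(i)-x_{3m+1}(i)=\big[\kappa(c_{m-1})+\sigma e_\gamma(c_m)\big]\,\theta^m\Lambda^2g^Tv_m.$$

The bracket is an integer not less than $1$. This is (2) for $n=3m$.

**4. Rotation numbers and an example.** Let $W=(w_{ij})$ be a positive $\ell\times\ell$ matrix, and let $W^*$ have entries $w^*_{ji}=1/w_{ij}$. Indices are read modulo $\ell$. Let $x$ be a nonnegative vector and $y$ a positive vector, with coordinates $x_i$ and $y_j$.

DEFINITION. Let $\xi_i$ be the homeomorphism of $\mathbb R$ with $\xi_i(0)=0$ and slope $w_{ij}y_j$ on each interval $[j-1,j]$. Put

$$F_i(t)=\xi_i^{-1}\big(\xi_i(t)+x_i\big),\qquad F=F_\ell\circ\dots\circ F_1.$$

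We have $\xi_i(t+\ell)=\xi_i(t)+(Wy)_i$, so each $F_i$ commutes with translation by $\ell$. Thus $t\mapsto F(\ell t)/\ell$ is a lift of a circle homeomorphism, which we call $\varphi(W;x,y)$. The rotation number of this lift is denoted by $\rho(W;x,y)$.

Each $F_i$ has at most $2\ell$ breakpoints modulo $\ell$, so $\varphi(W;x,y)$ has at most $2\ell^2$. If $W,x,y$ are rational, it is a rational circle map, computable from them.

LEMMA 4.1. (a) *The map $\varphi(W;0,y)$ is the identity. If $K$ is diagonal with nonnegative integer entries, then replacing $x$ by $x+KWy$ leaves $\varphi$ unchanged and adds $\operatorname{tr}K$ to $\rho$.*

(b) *If $x$ and $y$ are positive, then $\rho(W;x,y)$ and $\rho(W^*;y,x)$ are positive and have product $1$. Moreover, $\varphi(W;x,y)$ has finite order if and only if $\varphi(W^*;y,x)$ does.*

PROOF. Adding $(Wy)_i$ to $x_i$ adds $\ell$ to $F_i$, and hence to $F$. This gives (a).

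For (b), consider the increasing polygonal curves in the $(s,t)$-plane that satisfy

$$x_i\,ds=w_{ij}\,y_j\,dt\quad\text{in each square }[i-1,i]\times[j-1,j].\tag{6}$$

In the strip $i-1\le s\le i$, this says that $\xi_i(t)-x_is$ is constant. So exactly one curve passes through each point, and $F_i$ carries the height of a curve at $s=i-1$ to its height at $s=i$. The family of curves is invariant under translations by $\ell\mathbb Z^2$.

It follows that $\rho(W;x,y)$ is the limit of $t/s$ along any curve as $s\to\infty$. It is positive, because (6) allows only finitely many slopes, all positive. Also, $\varphi(W;x,y)$ has finite order exactly when some translation by $(a\ell,b\ell)$, with $a,b$ positive integers, carries every curve to itself.

Now (6) may be written $y_j\,dt=w^*_{ji}x_i\,ds$. The curves for $(W^*;y,x)$ are therefore the same curves with the axes interchanged, and both assertions follow.

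EXAMPLE. Let $W=\begin{pmatrix}3/2&1\\1&3/2\end{pmatrix}$, $x=(3,3)^T$ and $y=(1,1)^T$. Then

$$x=Wy+x/6,\qquad y=W^*(x/6)+y/6.$$

Multiplying $x$ and $y$ by a common factor does not change $\rho$. Lemma 4.1 therefore gives $\rho=2+1/(2+1/\rho)$, so $\rho=1+\sqrt2$. Modulo $1$, this is the rotation number obtained in [4], also with slopes that are powers of $3/2$.

THEOREM 4.2. *There is a constant $b$ such that from each integer $k\ge0$ one can compute a rational circle map $\varphi_k$ with at most $b$ breakpoints, which has finite order if the program halts on $k$ and has no periodic point otherwise. In particular, it is undecidable whether the rotation number of a rational circle map is rational.*

PROOF. Take $\alpha>0$ smaller than every entry of $A^0$. Apply Lemma 2.2 to each of the finitely many pairs $M_{ij}(\Lambda),M_{ji}(\Lambda)$. We obtain integers $\Lambda>10$ and $\nu\ge1$ such that, for every ordered pair $(i,j)$, there are $\nu$ positive rationals with sum $M_{ij}$ and reciprocal sum $M_{ji}$, where $M=M(\Lambda)$.

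Let $W$ be the matrix of order $\ell=\nu N$ whose $(i,j)$ block is the circulant formed from these $\nu$ numbers. It does not depend on $k$. For $x\in\mathbb R^N$, let $\hat x$ be the vector obtained by repeating each coordinate $\nu$ times. Each row and each column of a circulant contains all of its $\nu$ numbers, so

$$W\hat x=\widehat{Mx}=W^*\hat x.\tag{7}$$

Let $x_0,x_1,\dots$ be the division sequence of Theorem 3.2, and put $\varphi_k=\varphi(W;\hat x_0,\hat x_1)$. This map is computable from $k$ and has at most $b=2\ell^2$ breakpoints.

Write $W_n=W$ for even $n$ and $W_n=W^*$ for odd $n$. Whenever $x_{n+1}$ is positive, let $\psi_n$ and $\rho_n$ be the map and the rotation number belonging to $(W_n;\hat x_n,\hat x_{n+1})$. By (2), (7) and Lemma 4.1(a),

$$\psi_{n-1}=\varphi(W_{n-1};\hat x_{n+1},\hat x_n),\qquad
\rho_{n-1}=\nu\operatorname{tr}K_n+\rho(W_{n-1};\hat x_{n+1},\hat x_n).$$

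If $x_{n+1}=0$, then $\psi_{n-1}$ is the identity. If $x_{n+1}$ is positive, Lemma 4.1(b) shows that $\psi_{n-1}$ has finite order exactly when $\psi_n$ does, and that

$$\rho_{n-1}=\nu\operatorname{tr}K_n+1/\rho_n.\tag{8}$$

If the program halts, the sequence ends in $0$, and backward induction shows that $\varphi_k=\psi_0$ has finite order. If it does not halt, (8) holds for all $n\ge1$, and every $\rho_n$ exceeds $1$. Then (8) is the continued fraction expansion of $\rho_0$, and it does not terminate. So $\rho_0$ is irrational and $\varphi_k$ has no periodic point.

COROLLARY 4.3. *No algorithm decides, given a piecewise affine bijection of $[0,1)$ with rational data and two rational points, whether the forward orbit of the first point contains the second. This holds even when the number of pieces is at most $b+2$.*

PROOF. Cut the circle at $0$. The orbit of $\varphi_k(0)$ contains $0$ if and only if the program halts on $k$.

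**5. Optimal policies with three states.**

LEMMA 5.1. *From a rational circle map $\varphi$ with at most $b$ breakpoints one can compute a process with three states, at most $2b+16$ actions, rational returns and positive rational transition probabilities, whose optimal policy $\pi$ is unique and has these properties:*

(a) *if $\varphi$ has finite order, then $\pi$ is periodic;*

(b) *if $\pi$ is eventually periodic with period $N$, then $\varphi^N$ has a fixed point.*

PROOF. Let $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ take $0,\frac14,\frac12,\frac34$ to $(1,0),(0,1),(-1,0),(0,-1)$ and be affine in between. Cut the circle at these four points, at their preimages under $\varphi$, at the breakpoints of $\varphi$, and at the translates of all these by $\frac12$. This gives at most $2b+16$ closed arcs $I_a$, whose indices $a$ will be the actions. Each $I_a$ and each $\varphi(I_a)$ has length at most $\frac14$.

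The lines joining the origin to the images under $\Gamma$ of the cut points divide the plane into sectors, one over each arc. Define

$$\Phi(\lambda\Gamma(t))=\lambda\Gamma(\varphi(t))\qquad(\lambda\ge0).$$

This map is continuous. On sector $a$ it is linear, with rational coordinate forms $\Phi_{a,1},\Phi_{a,2}$. Put $\Phi_{a,3}=0$.

Choose a nonzero rational linear form $\lambda_j$ vanishing on each of the lines, and let $H_a$ be the linear form equal to $\sum_j|\lambda_j|$ on sector $a$. By continuity, the forms $\Phi_{a,s}$ of two adjacent sectors differ by a multiple of the form $\lambda_j$ of the line between them. Let $c$ be a rational number exceeding the absolute values of all these multipliers.

Let $u$ be interior to sector $a$, and let $a'\ne a$. Let $\Sigma>0$ be the sum of $|\lambda_j(u)|$ over the lines separating the two sectors. We can pass from one sector to the other by crossing each of these lines once and no others. Hence

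$$|\Phi_{a,s}(u)-\Phi_{a',s}(u)|\le c\Sigma,\qquad H_a(u)-H_{a'}(u)=2\Sigma,$$

and so

$$cH_a(u)+\Phi_{a,s}(u)>cH_{a'}(u)+\Phi_{a',s}(u)\qquad(s=1,2,3).\tag{9}$$

For $X\in\mathbb R^3$ put $u(X)=(X(1)-X(3),\,X(2)-X(3))$. Define the transition probabilities by the identity

$$\sum_{s'}q(s'\mid s,a)X(s')=\tfrac13\big(X(1)+X(2)+X(3)\big)+\delta\,(cH_a+\Phi_{a,s})(u(X)).\tag{10}$$

They sum to $1$ because $u(\mathbf 1)=0$. We take $\delta>0$ rational and so small that they are all positive.

Choose a prime $p$ that divides no numerator or denominator of a slope of $\varphi$, and no denominator of an intercept or a cut point. Put $t_n=\varphi^n(1/p)$. By induction, the reduced denominator of each $t_n$ is divisible by $p$. So $t_n$ is interior to a single arc $I_{a_n}$.

Let $Y\in\mathbb Q^3$ satisfy $u(Y)=\Gamma(t_0)$, and put

$$r(s,a)=\sum_{s'}q(s'\mid s,a)Y(s')-Y(s).$$

For $X_n=V_n+Y$, the recursion (1) becomes

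$$X_0=Y,\qquad X_{n+1}(s)=\max_a\sum_{s'}q(s'\mid s,a)X_n(s'),$$

with the same maximizing actions. Suppose that $u(X_n)=\delta^n\Gamma(t_n)$, as is the case for $n=0$. By (9) and (10), the only maximizing action in each state is $a_n$. The terms of (10) that do not depend on $s$ cancel in $u(X_{n+1})$, so

$$u(X_{n+1})=\delta\,\Phi(u(X_n))=\delta^{n+1}\Gamma(t_{n+1}).$$

Thus the optimal policy is unique, and is given by $f_{n+1}(s)=a_n$ for all $s$. This proves (a).

For (b), suppose that $a_{n+N}=a_n$ for $n\ge m$. Let $J$ be the set of $t$ with $\varphi^j(t)\in I_{a_{m+j}}$ for $0\le j\le N$. Two arcs of length at most $\frac14$ have connected intersection. So, imposing the conditions one at a time, we see that $J$ is a closed subinterval of $I_{a_m}$. The map $\varphi^N$ takes $J$ into $I_{a_m}$ and preserves order. The points $t_m,t_{m+N},t_{m+2N},\dots$ all lie in $J$, and therefore form a monotone sequence. Their limit is a fixed point of $\varphi^N$.

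THEOREM 5.2. *No algorithm decides whether a three-state process with rational data has an eventually periodic optimal policy. The problem remains undecidable for processes that have positive transition probabilities, a number of actions bounded by a suitable absolute constant, and a unique optimal policy which is either periodic or not eventually periodic.*

PROOF. Apply Lemma 5.1 to the map $\varphi_k$ of Theorem 4.2. If the program halts on $k$, the optimal policy is periodic. If it does not, the optimal policy is not eventually periodic.

COROLLARY 5.3. *Among the processes of Theorem 5.2 whose optimal policy is periodic, the least period is not bounded by any computable function of the data.*

PROOF. Given such a bound, we could test for each $N$ up to the bound whether $\varphi_k^N$ has a fixed point. By Lemma 5.1(b) and Theorem 4.2, this would decide whether the program halts on $k$.

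Both results also hold when the sum in (1) is multiplied by a fixed rational discount factor $\alpha\in(0,1)$. One takes $r(s,a)=\alpha\sum_{s'}q(s'\mid s,a)Y(s')-Y(s)$ in Lemma 5.1, and then $u(X_n)=(\alpha\delta)^n\Gamma(t_n)$.

**6. The special case of two states.** The following elementary result shows that the number three in Theorem 5.2 cannot be lowered. Here the data may be any real numbers.

THEOREM 6.1. *Every process with two states has an optimal policy with $f_{n+2}=f_n$ for all large $n$.*

PROOF. The difference $u_n=V_n(1)-V_n(2)$ satisfies $u_{n+1}=\tau(u_n)$, where

$$\tau(u)=\max_a[r(1,a)+q(1\mid1,a)u]-\max_a[r(2,a)+q(1\mid2,a)u].$$

This function is continuous and piecewise affine, with slopes in $[-1,1]$. The line can be divided into finitely many points and open intervals, which we call cells, on each of which the sets of maximizing actions are constant. It suffices to show that each of the sequences $u_{2n}$, $u_{2n+1}$ eventually stays in one cell. An eventually monotone sequence does so.

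If $\tau$ has no fixed point, $u_n$ is monotone.

Suppose next that $u_n$ converges, necessarily to a fixed point $z$. Near $z$, the function $\tau$ is affine on each side. So for large $n$ the sign of $u_{n+1}-z$ is a fixed function of the sign of $u_n-z$, and this function takes $0$ to $0$. The signs eventually have period one or two, and hence so do the cells.

In the remaining case $\tau$ has a fixed point $z$ but $u_n$ does not converge. Then $|u_n-z|$ is nonincreasing with a limit $R>0$, and the limit points of $u_n$ are $z-R$ and $z+R$. The map $\tau$ takes limit points to limit points. It fixes neither of them, since the distance from $u_n$ to a fixed point never increases. It therefore interchanges them, so the sign of $u_n-z$ eventually alternates. It follows that $u_{2n}$ and $u_{2n+1}$ are eventually monotone.
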